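\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Enet}{\mathcal{E}_\varphi}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The RONOM Discretization Error Estimate:\\ A Short Proof by Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced-order neural operator modeling (RONOM) approximates a time-dependent partial differential equation by encoding the initial condition, evolving a latent ordinary differential equation, and decoding the result. Dummer, Ye, and Brune bounded the error caused by sampling the input and replacing the latent trajectory by a cubic Hermite spline through numerical values. This work gives a short, self-contained proof of their estimate. On each time step, the error of the computed spline is compared with one explicit quartic polynomial, using a known maximum principle that follows in a few lines from the mean value theorem. No auxiliary interpolant, Hermite remainder theorem, or Hermite basis is needed. The resulting constants are explicit. They include the Lipschitz constant of the encoder network, which occurs in the original proof but is omitted from its statement, and an example shows that this factor is necessary.
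\end{abstract}

\section{Introduction}
Surrogates for time-dependent partial differential equations (PDEs) are useful when one equation must be solved for many inputs. Reduced-order models obtain their speed from a small latent system, while neural operators act on functions and can therefore accept data on different meshes. In both cases a computer evaluates only a discrete version of the model, and one wants to know how far this version is from the continuous one.

For neural operators, such estimates are available for Fourier \cite{LST}, state space \cite{Bendahi}, and kernel-smoothing architectures \cite{Verma}. For autoencoder-based reduced models, Farenga et al.\ \cite{Farenga} and Ballini et al.\ \cite{Ballini} study the error of the latent time integrator at the grid times. The RONOM framework of Dummer, Ye, and Brune \cite{RONOM} combines the two settings. Its main theorem \cite[Section 3.2]{RONOM} bounds the discretization error at every time by a quadrature term plus $\mathcal{O}(\delta_t^{\min(4,q)})$, where $\delta_t$ is the step size and $q$ the order of the solver.

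The only proof of this theorem that we know is the original one. Its longest part concerns times between grid points \cite[Section 2.4]{RONOM}. There, a second spline is passed through the exact trajectory. Its error is bounded in each coordinate by quoting the Hermite remainder theorem, and the difference of the two splines is then expanded in the four Hermite basis polynomials and estimated term by term. This splitting is also the standard treatment of dense output for ordinary differential equations (ODEs) \cite{Gladwell}, \cite[Section II.6]{HNW}.

This work removes the splitting. The error of the computed spline has small values and slopes at both ends of a step, and its fourth derivative is that of the exact trajectory. These are exactly the data controlled by the maximum principle for a clamped beam, so one barrier function bounds the whole error. The maximum principle is known: see Chow, Dunninger, and Lasota \cite{CDL}, and Korman \cite{Korman} for an approach by counting inflection points, which is also the idea of the proof given below. Barrier functions are a standard tool \cite{PW}, and the link between Hermite remainders and boundary value problems is classical (see \cite{Waldron} and its references). Our contribution is to use these ideas to shorten the RONOM proof. The encoder identity and the final triangle inequality follow \cite{RONOM} and are derived again here. In summary:
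\begin{itemize}
\item \textbf{Proof}: a single comparison replaces both the interpolation estimate and the spline stability estimate. The argument uses only elementary linear algebra and the mean value theorem.
\item \textbf{Statement}: the estimate is obtained with explicit constants, for arbitrary grids and solver orders, and with smoothness required along one trajectory only. A factor missing from the printed statement is restored and shown to be necessary.
\end{itemize}

\section{The model and its components}
This section recalls the construction of \cite{RONOM} and estimates each discretized component. Throughout, $\norm{\cdot}_2$ denotes the Euclidean norm or the induced matrix norm.

\subsection{Problem statement}
Let $\Omega\subset\R^d$ be a bounded domain, $u_0\in L_2(\Omega)$ an initial condition, and $U_0=\{\bm{x}_i,u_{0i}\}_{i=1}^n$ its samples. For $t\in[0,T]$, the two operators to be compared are
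\[
\K^\dagger(u_0,t)\coloneqq D\big(\F_t(E(u_0))\big),\qquad
\widehat{\K}^\dagger(U_0,t)\coloneqq D\big(\widehat{\F}_t(\widehat{E}(U_0);\bm{t})\big).
\]
The decoder $D$ maps the latent space $Z=\R^{d_z}$ to a Banach space $\U\subset L_2(\Omega)$, and only its Lipschitz constant matters here. The encoders $E,\widehat E$ and the flows $\F_t,\widehat\F_t$ are defined next.

\subsection{Encoder}
Let $\V\subset L_2(\Omega)$ have the basis $\phi_1,\dots,\phi_{N_b}$ and an inner product $\langle\cdot,\cdot\rangle_\V$. Given $\lambda>0$ and weights $w_i\ge0$, the projections $\mathcal{P}_\V^\lambda u_0$ and $\widehat{\mathcal{P}}_\V^\lambda U_0$ are the minimizers over $u\in\V$ of
\[
\norm{u-u_0}_{L_2(\Omega)}^2+\lambda\norm{u}_\V^2
\qquad\text{and}\qquad
\sum_{i=1}^n w_i|u(\bm{x}_i)-u_{0i}|^2+\lambda\norm{u}_\V^2,
\]
respectively. With a linear map $M\colon\V\to\R^{d_m}$ and a network $\Enet\colon\R^{d_m}\to Z$, the encoders are $E\coloneqq\Enet\circ M\circ\mathcal{P}_\V^\lambda$ and $\widehat E\coloneqq\Enet\circ M\circ\widehat{\mathcal{P}}_\V^\lambda$.

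Let $\Phi$ and $\mathrm{L}$ be the Gram matrices of the basis in $L_2(\Omega)$ and in $\V$, and let $\mathrm{M}_\phi$ have the columns $M\phi_i$. With $\tilde\Phi_{ij}=\phi_i(\bm{x}_j)$, $\mathrm{D}_w=\operatorname{diag}(w_i)$, and $\bm{u}_0=(u_{0i})_i$, put
\[
\widehat\Phi\coloneqq\tilde\Phi\mathrm{D}_w\tilde\Phi^\top,\qquad
\bm{c}\coloneqq\big(\langle u_0,\phi_i\rangle_{L_2(\Omega)}\big)_i,\qquad
\widehat{\bm{c}}\coloneqq\tilde\Phi\mathrm{D}_w\bm{u}_0.
\]
The matrices $\Phi$ and $\widehat\Phi$ are positive semidefinite, and $\mathrm{L}$ is positive definite. The coefficient vectors $\bm\alpha^\dagger$ and $\bm\alpha$ of the two projections are thus determined by the normal equations
\begin{equation}\label{eq:normal}
(\Phi+\lambda\mathrm{L})\bm\alpha^\dagger=\bm{c},\qquad
(\widehat\Phi+\lambda\mathrm{L})\bm\alpha=\widehat{\bm{c}}.
\end{equation}
The quadrature term of \cite{RONOM} is
\begin{equation}\label{eq:ea}
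e_a(u_0,U_0)\coloneqq\frac{\norm{\mathrm{L}^{-1}}_2}{\lambda}
\Big(\norm{\bm{c}-\widehat{\bm{c}}}_2+\norm{\widehat\Phi-\Phi}_2\,\norm{(\Phi+\lambda\mathrm{L})^{-1}}_2\,\norm{\bm{c}}_2\Big).
\end{equation}

\begin{lemma}\label{lem:encoder}
If $\Enet$ is $L_{\Enet}$-Lipschitz, then $\norm{E(u_0)-\widehat E(U_0)}_2\le L_{\Enet}\norm{\mathrm{M}_\phi}_2\,e_a(u_0,U_0)$.
\end{lemma}
\begin{proof}
By \eqref{eq:normal}, the difference $\bm\eta=\bm\alpha^\dagger-\bm\alpha$ satisfies
\[
(\widehat\Phi+\lambda\mathrm{L})\bm\eta=\bm{c}-\widehat{\bm{c}}+(\widehat\Phi-\Phi)(\Phi+\lambda\mathrm{L})^{-1}\bm{c}.
\]
Take the inner product with $\bm\eta$. The left side is then at least $\lambda\norm{\bm\eta}_2^2/\norm{\mathrm{L}^{-1}}_2$, so the Cauchy--Schwarz inequality gives $\norm{\bm\eta}_2\le e_a(u_0,U_0)$. The two inputs of $\Enet$ differ by $\mathrm{M}_\phi\bm\eta$, and the claim follows.
\end{proof}

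\subsection{Latent flow}
Let $\bv\colon Z\times[0,T]\to Z$ be continuous and $L_v$-Lipschitz in its first argument. Then $\F_t(\bz_0)$ denotes the solution at time $t$ of
\begin{equation}\label{eq:ode}
\bz'(t)=\bv(\bz(t),t),\qquad \bz(0)=\bz_0.
\end{equation}
Let $\bm{t}$ be a grid $0=t_0<\dots<t_N=T$ with steps of length at most $\delta_t\le T$. A solver $\Psi$ started at $\bz_0$ returns values $\widehat\bz_0,\dots,\widehat\bz_N$. The discrete flow $t\mapsto\widehat\F_t(\bz_0;\bm{t})$ is the cubic Hermite spline with value $\widehat\bz_i$ and slope $\bv(\widehat\bz_i,t_i)$ at each $t_i$. In other words, it is a cubic on each step and it satisfies the ODE at the grid points.

The following maximum principle is the only tool needed to estimate it.

\begin{lemma}\label{lem:max}
Let $g\in C^2([a,b])$ have a convex second derivative. If $g(a)\ge0$, $g(b)\ge0$, and $g'(a)\ge0\ge g'(b)$, then $g\ge0$ on $[a,b]$.
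\end{lemma}
\begin{proof}
Suppose $g(t)<0$. The mean value theorem gives $a<\tau_1<t<\tau_2<b$ with $g'(\tau_1)<0<g'(\tau_2)$. Hence
\[
g'(a)>g'(\tau_1),\qquad g'(\tau_1)<g'(\tau_2),\qquad g'(\tau_2)>g'(b).
\]
By the mean value theorem again, $g''$ takes a positive value between two points where it is negative. This is impossible for a convex function.
\end{proof}

\begin{theorem}\label{thm:flow}
Let $\by(t)=\F_t(\bz_0)$ and $\bs(t)=\widehat\F_t(\bz_0;\bm{t})$. Suppose that $\by'''$ exists and is $C_4$-Lipschitz, and that $\norm{\by(t_i)-\bs(t_i)}_2\le\varepsilon$ for all $i$. Then, for all $t\in[0,T]$,
\[
\norm{\by(t)-\bs(t)}_2\le\Big(1+\frac{L_v\delta_t}{4}\Big)\varepsilon+\frac{C_4}{384}\,\delta_t^4.
\]
\end{theorem}
\begin{proof}
Fix a step $[a,b]$ of length $h$ and a unit vector $\bm\xi$, and put $f=\bm\xi^\top(\by-\bs)$. At $a$ and $b$ both curves satisfy the ODE, so $|f|\le\varepsilon$ and $|f'|\le L_v\varepsilon$ there. With $\omega(t)=(t-a)(b-t)$, define the barrier
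\begin{equation}\label{eq:barrier}
\beta\coloneqq\varepsilon+\frac{L_v\varepsilon}{h}\,\omega+\frac{C_4}{24}\,\omega^2.
\end{equation}
It satisfies
\[
\beta(a)=\beta(b)=\varepsilon,\qquad \beta'(a)=-\beta'(b)=L_v\varepsilon,\qquad \beta''''=C_4.
\]
Thus $g=\beta-f$ meets the endpoint conditions of Lemma \ref{lem:max}. Since $\bs'''$ is constant on the step, $f'''$ is $C_4$-Lipschitz. Therefore $g'''$ is nondecreasing and $g''$ is convex, and the lemma gives $f\le\beta$. As $\bm\xi$ was arbitrary, $\norm{\by-\bs}_2\le\beta$ on $[a,b]$. Inserting $0\le\omega\le h^2/4$ and $h\le\delta_t$ in \eqref{eq:barrier} completes the proof.
\end{proof}

\section{Discretization error estimate}
The two component bounds now give the main theorem of \cite{RONOM}.

\begin{theorem}[RONOM discretization error]\label{thm:main}
Put $\by(t)\coloneqq\F_t(\widehat E(U_0))$ and assume the following.
\begin{enumerate}
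\item[(i)] $\Enet$ is $L_{\Enet}$-Lipschitz, $D\colon Z\to\U$ is $L_D$-Lipschitz, and $\bv$ is $L_v$-Lipschitz in $\bz$.
\item[(ii)] The solver has global order $q$: started at $\widehat E(U_0)$, it gives $\max_i\norm{\by(t_i)-\widehat\bz_i}_2\le C_\Psi\delta_t^q$.
\item[(iii)] $\by'''$ exists and is $C_4$-Lipschitz on $[0,T]$.
\end{enumerate}
Let $L(t)\coloneqq L_DL_{\Enet}e^{L_vt}\norm{\mathrm{M}_\phi}_2$, and let $e_a$ be given by \eqref{eq:ea}. Then, for all $t\in[0,T]$,
\begin{equation}\label{eq:main}
\begin{aligned}
\norm{\K^\dagger(u_0,t)-\widehat\K^\dagger(U_0,t)}_\U
&\le L(t)\,e_a(u_0,U_0)+L_D\Big[\Big(1+\frac{L_v\delta_t}{4}\Big)C_\Psi\delta_t^q+\frac{C_4}{384}\,\delta_t^4\Big]\\
&=L(t)\,e_a(u_0,U_0)+L_D\,\mathcal{O}\big(\delta_t^{\min(4,q)}\big).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Let $\bz(t)=\F_t(E(u_0))$ and $\bs(t)=\widehat\F_t(\widehat E(U_0);\bm{t})$. The error is at most
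\[
L_D\norm{\bz(t)-\by(t)}_2+L_D\norm{\by(t)-\bs(t)}_2.
\]
Theorem \ref{thm:flow} with $\varepsilon=C_\Psi\delta_t^q$ bounds the second term. For the first we use Gr\"onwall's argument. The function $\rho=\norm{\bz-\by}_2^2$ satisfies
\[
\rho'=2(\bz-\by)^\top\big(\bv(\bz,t)-\bv(\by,t)\big)\le2L_v\rho,
\]
so $e^{-2L_vt}\rho(t)$ is nonincreasing. Hence $\norm{\bz(t)-\by(t)}_2\le e^{L_vt}\norm{E(u_0)-\widehat E(U_0)}_2$, and Lemma \ref{lem:encoder} gives \eqref{eq:main}.
\end{proof}

\begin{remark}[The hypotheses]\label{rem:hyp}
Assumptions (i) and (ii) are those of \cite{RONOM}. In place of (iii), that paper assumes boundedness of a field $R_3$, introduced so that $\by''''(t)=R_3(\by(t),t)$ along solutions. By the chain rule, the field with this property is $\T^3\bv$, where $\T=\partial_t+\bv\cdot\nabla_{\bz}$. Its boundedness gives (iii) for every input, with $C_4=\sup\norm{\T^3\bv}_2$. The $\mathcal{O}$-term is then uniform over any family of inputs for which $C_\Psi$ is. The recursion printed for $R_3$ in \cite{RONOM} differs from $\T^3\bv$ by lower-order terms. Appendix \ref{app} checks that the hypothesis exactly as printed also implies (iii).
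\end{remark}

\begin{remark}[The constant]
The statement in \cite{RONOM} defines $L(t)$ without $L_{\Enet}$, although the last display of the proof there contains this factor. For $L_{\Enet}\le1$, the printed inequality follows from \eqref{eq:main}. For $L_{\Enet}>1$ it can fail, as the next section shows.
\end{remark}

\section{Examples}
Two scalar examples test the two terms of \eqref{eq:main}. In both, $\Omega=(0,1)$, $\U=L_2(\Omega)$, and $\V$ is spanned by $\phi_1=1$ and carries the $L_2$ inner product. We take $M\phi_1=1$, $\Enet(m)=\kappa m$ with $\kappa>0$, and $D(z)=z\phi_1$. There is one sample, at $x_1=3/4$, with weight $w_1=1$. Thus $\Phi=\widehat\Phi=\mathrm{L}=\mathrm{M}_\phi=L_D=1$ and $L_{\Enet}=\kappa$.

\subsection{The encoder term}
Let $u_0(x)=x-1/2$ and $\bv=0$, so that any Runge--Kutta method is exact. Then $\bm{c}=0$, $\widehat{\bm{c}}=1/4$, and $e_a=1/(4\lambda)$. For every time and every grid, the error equals
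\[
\frac{\kappa}{4(1+\lambda)}=\frac{\lambda}{1+\lambda}\,L_{\Enet}\,e_a.
\]
For $\kappa=4$ and $\lambda=1$ this is $1/2$, whereas the bound without $L_{\Enet}$ tends to $1/4$ as $\delta_t\to0$. Letting $\lambda\to\infty$ shows moreover that $L(t)$ cannot be multiplied by any universal constant smaller than one.

\subsection{The time discretization term}
Let $u_0=0$ and $\bv(z,t)=t^3/6$, so that $e_a=0$, $\by(t)=t^4/24$, and $C_4=1$. The classical fourth-order Runge--Kutta method reduces to Simpson's rule and is exact at the grid points, so we may take $C_\Psi=0$. On each step, $\by-\bs$ is a quartic with leading coefficient $1/24$ and double zeros at both ends. It therefore coincides with the barrier $\omega^2/24$, and \eqref{eq:main} is an equality at the midpoint of any step of length $\delta_t$.

\section{Conclusion}
The RONOM discretization error estimate follows from one inner product for the encoder, one differential inequality for the exact flow, and one polynomial barrier for the discrete flow. The barrier treats the solver error and the interpolation error together, in all latent coordinates at once. It uses no result from interpolation theory, and it still gives the classical sharp constant $1/384$.

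\appendix
\section{The smoothness hypothesis as printed}\label{app}
This appendix is not used in the proof of Theorem \ref{thm:main}. It shows only that (iii) also follows from the literal wording of \cite[Section 2.4]{RONOM}. There, $R_0=\bv$ and
\begin{equation}\label{eq:rec}
R_k=\partial_tR_{k-1}+\sum_{l=0}^{k-1}\binom{k-1}{l}(\partial_{\bz}R_{k-1-l})R_l,
\end{equation}
where $\partial_{\bz}$ denotes the Jacobian, and $R_3$ is assumed to lie in $L^\infty$. We take $\bv$ to be three times differentiable, as is implicit in this definition and in the use of the chain rule there. The fields $R_3$ and $\T^3\bv$ need not agree: for $\bv(z,t)=z$ they are $6z$ and $z$.

\begin{lemma}
If $R_3$ or $\T^3\bv$ lies in $L^\infty(Z\times[0,T])$, then every solution $\by$ of \eqref{eq:ode} satisfies (iii). The constant $C_4$ is uniform over bounded sets of initial values in the first case, and over all initial values in the second.
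\end{lemma}
\begin{proof}
Equation \eqref{eq:rec} gives $R_1=\T\bv$, $R_2=\T^2\bv+(\partial_{\bz}\bv)R_1$, and
\[
R_3-\T^3\bv=\T\big((\partial_{\bz}\bv)R_1\big)+2(\partial_{\bz}R_1)R_1+(\partial_{\bz}\bv)R_2.
\]
The right side is a polynomial in derivatives of $\bv$ of order at most two, so it is continuous. Solutions starting in an open ball $B$ remain in a compact set $K$ up to time $T$. In either case, then, $\norm{\T^3\bv}_2\le C_4$ on $K\times[0,T]$ outside a Borel null set $S$, and in the second case $C_4$ does not depend on $B$. If the bound holds everywhere, the claim follows from $\by''''=(\T^3\bv)(\by,t)$.

To deal with $S$, note that $\F_t^{-1}$ is Lipschitz, by Gr\"onwall's argument in reversed time, and so maps null sets to null sets. By Fubini's theorem, for almost every initial value in $B$ we have $\norm{\by''''(t)}_2\le C_4$ for almost every $t$. A function that is differentiable at every point of a compact interval and has an integrable derivative is the integral of that derivative \cite[Theorem 7.21]{Rudin}. Hence $\by'''$ is $C_4$-Lipschitz for these initial values. Finally, $\by'''(t)=(\T^2\bv)(\by(t),t)$ depends continuously on the initial value, so the same holds on all of $B$.
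\end{proof}

\end{document}
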